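\documentclass[twoside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\XX{{\mathcal X}}
\def\VV{{\mathcal V}}
\def\NN{{\mathcal N}}
\def\dist{\operatorname{dist}}
\def\conv{\operatorname{conv}}
\def\Prob{\operatorname{Prob}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\ntest{n_{\rm test}}
\def\none{n_{\rm one}}
\def\nall{n_{\rm all}}

\begin{document}
\title{Encoding a data set for all stable algorithms at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A data set may be viewed as a sample from an unknown member of a compact class of probability distributions, and the performance of a stable algorithm as a Lipschitz functional on this class. Suppose that each such functional, taken separately, can be estimated within $\epsilon$ from $n$ observations. We ask how many observations are needed to estimate all of them at once within $\kappa\epsilon$. For arbitrary classes with an $L^p$ distance, $1\le p<\infty$, we prove that the answer changes abruptly at the \textbf{Jung constant} $J_p=\max(2^{1/p},2^{1-1/p})$. If $1<\kappa<J_p$, then in the worst case $n$ has to be multiplied by the metric entropy $H$ of the class. If $\kappa>J_p$, a power of $\log H$ is enough. The main step is a converse to the principle that learning implies testing. For example, if any two subclasses more than $\epsilon$ apart in total variation can be distinguished from $n$ observations, then the class can be learned within $(1+\gamma)\epsilon$ from $O_\gamma(n\log^2(2+H))$ observations.
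\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When data are scarce, one data set has to serve for the assessment of many algorithms. Doctor, Mao and Mhaskar \cite{DMM} proposed a mathematical setting for such assessments. The distributions of interest form a compact metric space $\PP$. An algorithm is identified with the functional that gives its performance on each $\mu\in\PP$, and stability is expressed by continuity, or quantitatively by a Lipschitz condition. They place a finite grid on the distributions and on the algorithms, and estimate its size for certain classes of analytic densities and entire functionals.

In order to use such a grid, one has to encode the data set, that is, to find from the sample a grid point close to the unknown $\mu$. The performance of every stable algorithm can then be read off. Our question is whether this approach wastes data. If the performance of any one stable algorithm can be predicted from $n$ observations, by a method designed for that algorithm, how many observations are needed to predict all of them?

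A union bound over the grid of algorithms multiplies $n$ by the entropy of a class of functionals of infinitely many variables, which is prohibitive. A union bound over the grid of distributions multiplies $n$ by the entropy $H$ of $\PP$. We show that the second bound is optimal when little loss of accuracy is allowed, and that it can be improved exponentially as soon as the allowed loss exceeds a specific constant. For the $L^2$ distance used in \cite{DMM} this constant is $\sqrt2$, for total variation it is $2$, and for $L^p$ it is the Jung constant of that space. No convexity, smoothness or bound on likelihood ratios is assumed of $\PP$.

The underlying problem is whether estimation can be much harder than testing. Le Cam \cite{LeCam} and Birg\'e \cite{Birge} built estimators from tests between balls, at a cost linear in a global or local entropy. This is the best general reduction that we know in the literature. For a single linear functional on a convex model, lower bounds obtained from tests are known to be attained; see Donoho and Liu \cite{DL}, Juditsky and Nemirovski \cite{JN}, and Polyanskiy and Wu \cite{PW}. Jia and Polyanskiy \cite{JP} compare goodness-of-fit testing with estimation in orthosymmetric Gaussian models. That learning implies testing is a basic observation of property testing \cite{GGR}. When \emph{all} disjoint subclasses can be distinguished, a converse follows from Dor's theorem on $\ell^1$ sequences in $L^1$ \cite{Dor}. Our converse uses only subclasses that are a prescribed distance apart. It determines the sample complexity of learning an arbitrary class, up to logarithms of the entropy and a constant factor in the accuracy, in terms of binary tests. This description depends on the scale; by a theorem of Lechner and Ben-David \cite{LB}, no single dimension of the class can serve at all scales.

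The difficulty is that a distribution may have exponentially many neighbors, and a test is available only when \emph{every} neighboring pair has been removed from the two hypotheses. A random projection to a few dimensions controls most pairs, but not all of them. Instead, we split the inner product of two points into about $\log H$ parts, according to the cost of describing them in a dictionary. Each part is controlled by its own random codebook. Either the resulting tests locate $\mu$, or the codebooks reveal cheaper descriptions, and the latter can happen only $O(\log H)$ times. The argument borrows three standard devices: the energy increment proof of regularity lemmas in Hilbert space \cite{LS}, the hybrid argument of pseudorandomness \cite{NW}, and multiplicative weights \cite{LW}.

Section~\ref{sec:basic} fixes the terminology. Section~\ref{sec:main} states an abstract theorem, followed by its consequences for data sets and for algorithms. The procedure behind the abstract theorem is described in Section~\ref{sec:comp}, and Section~\ref{sec:proofs} contains the proofs. Two facts about $L^p$ spaces are proved in the appendix.

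\section{Basic concepts}\label{sec:basic}

We introduce the statistical model in Section~\ref{sec:model}, three notions of sample size in Section~\ref{sec:sizes}, and a class of kernels in Section~\ref{sec:kernels}.

\subsection{Data sets and entropy}\label{sec:model}

Let $\PP$ be a nonempty set of probability measures on a measurable space $\Omega$. A data set consists of independent observations from an unknown $\mu\in\PP$. A \emph{procedure} is a measurable, possibly randomized, function of the data set. The procedures that we construct have finitely many possible outputs.

Let $1\le p<\infty$. To each $\mu\in\PP$ is attached an element $f_\mu$ of a real $L^p$ space, and
$$
d(\mu,\nu)=\|f_\mu-f_\nu\|_p .
$$
For example, $f_\mu$ may be the density of $\mu$, its square root, a regression function or a kernel mean. Thus total variation, the Hellinger distance and all Hilbert norms are included. We assume that $(\PP,d)$ is totally bounded. The \textbf{entropy} $H_\epsilon(\PP)$ is the natural logarithm of the least cardinality of an $\epsilon$-net contained in $\PP$. If $\emptyset\ne\PP'\subset\PP$, then $H_{2\epsilon}(\PP')\le H_\epsilon(\PP)$. We write
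$$
J_p=\max\big(2^{1/p},\,2^{1-1/p}\big).
$$
This is the Jung constant of $L^p[0,1]$, the supremum of the circumradii of its subsets of diameter $2$ \cite{Pich}.

\subsection{Tests and sample sizes}\label{sec:sizes}

A pair $(A,B)$ of subsets of $\PP$ is \textbf{$n$-testable} if there is a measurable $\phi:\Omega^n\to[0,1]$ whose expectation is at least $2/3$ under each $\mu\in A$ and at most $1/3$ under each $\mu\in B$. By majority vote, the error $1/3$ can be reduced to $\delta$ with $O(n\log(2/\delta))$ observations. Let $\mathfrak X$ be the set of all $F:\PP\to\RR$ with $|F(\mu)-F(\nu)|\le d(\mu,\nu)$. Its members represent the stable algorithms.

\begin{definition}\label{def:sizes}
Each of the following is the least $n\ge1$ with the stated property, or $\infty$ if there is none.
\begin{itemize}
\item[(a)] $\ntest(\epsilon)$: every pair $(A,B)$ with $\dist(A,B)>\epsilon$ is $n$-testable.
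\item[(b)] $\none(\epsilon)$: for each $F\in\mathfrak X$, some procedure computes from $n$ observations a number $\hat F$ such that, under every $\mu$, $|\hat F-F(\mu)|\le\epsilon$ with probability at least $2/3$.
\item[(c)] $\nall(\epsilon)$: one procedure computes from $n$ observations a table $(\hat F)_{F\in\mathfrak X}$ such that, under every $\mu$, $\sup_{F\in\mathfrak X}|\hat F-F(\mu)|\le\epsilon$ with probability at least $2/3$.
\end{itemize}
\end{definition}

By considering $F=\dist(\cdot,A)$, we see that
\begin{equation}\label{eq:trivial}
\ntest(2\epsilon)\le\none(\epsilon)\le\nall(\epsilon).
\end{equation}

\subsection{Kernels}\label{sec:kernels}

A \emph{symmetry} of a real Hilbert space is a self-adjoint operator $\Gamma$ with $\Gamma^2=I$. A kernel is \textbf{admissible} if it has the form $K(g,g')=\ip{\Gamma x(g)}{x(g')}$, where $\Gamma$ is a symmetry and $\|x(g)\|\le1$ for all $g$. A positive definite kernel with diagonal at most $1$ is admissible with $\Gamma=I$. A difference of two positive definite kernels with bounded diagonals is a constant multiple of an admissible kernel, with $\Gamma=I\oplus(-I)$. We will use Schoenberg's theorem \cite{Sch} that $\exp(-\|g-g'\|_p^p)$ is positive definite on $L^p$ for $1\le p\le2$.

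\section{Main results}\label{sec:main}

Section~\ref{sec:abstract} gives a reduction from estimation to testing for admissible kernels. It is applied to the recovery of $f_\mu$ in Section~\ref{sec:data}, and to the class $\mathfrak X$ in Section~\ref{sec:alg}.

\subsection{An abstract reduction}\label{sec:abstract}

Let $\XX$ be a finite set of vectors. A \emph{rule of size $m$} is any map $\mathcal R$ that assigns to each $S\subset\XX$ a set $\mathcal R(S)\subset\conv S$ of at most $m$ vectors.

\begin{theorem}\label{thm:abstract}
Let $\gamma,\delta\in(0,1)$, $\theta\in\RR$ and $m,n\ge1$. Let $x$ map $\PP$ onto a set $\XX$ of at most $e^H$ points in the unit ball of a Hilbert space with a symmetry $\Gamma$. Assume that $(A,B)$ is $n$-testable whenever
\begin{equation}\label{eq:hyp}
\ip{\Gamma x(\mu)}{x(\nu)}<\theta\qquad\text{for all }\mu\in A,\ \nu\in B.
\end{equation}
Then for every rule $\mathcal R$ of size $m$ there is a procedure that uses at most $C(\gamma,\delta,m)\,n\log^2(2+H)$ observations and returns a set $S\subset\XX$ such that, under every $\mu\in\PP$, with probability at least $1-\delta$,
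\begin{equation}\label{eq:concl}
x(\mu)\in S\qquad\text{and}\qquad \ip{\Gamma y}{x(\mu)}\ge\theta-\gamma\quad\text{for all }y\in\mathcal R(S).
\end{equation}
\end{theorem}

The simplest rule picks one point of $S$. The theorem then says that one can find a point of $\XX$ whose similarity to the unknown point is almost the level $\theta$ at which tests are available.

\subsection{Encoding of data sets}\label{sec:data}

We write $\alpha_p=2$ for $1\le p\le2$ and $\alpha_p=4$ for $2<p<\infty$.

\begin{theorem}\label{thm:data}
Let $\gamma,\delta\in(0,1)$. There are positive constants $\tau=\tau(p,\gamma)$ and $C=C(p,\gamma,\delta)$ with the following properties. Let $\epsilon>0$, $n=\ntest(\epsilon)<\infty$ and $H=H_{\tau\epsilon}(\PP)$.
\begin{itemize}
\item[(a)] If $p\le2$, some procedure computes from at most $Cn\log^2(2+H)$ observations a measure $\hat\mu\in\PP$ such that, under every $\mu\in\PP$, with probability at least $1-\delta$,
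$$d(\hat\mu,\mu)\le(1+\gamma)\epsilon.$$
\item[(b)] For every $p$, some procedure computes from at most $Cn\log^{\alpha_p}(2+H)$ observations a function $\hat f\in L^p$ such that, under every $\mu\in\PP$, with probability at least $1-\delta$,
$$\|\hat f-f_\mu\|_p\le(J_p/2+\gamma)\epsilon.$$
\item[(c)] If $p\le2$ and both $\Omega$ and $\PP$ are finite, then {\rm(a)} holds for $\delta=1/3$ with $H$ replaced by $n\log|\Omega|$.
\end{itemize}
\end{theorem}

Part (c) involves no entropy. For a finite class of distributions on $\{0,1\}^b$, however large, learning within $(1+\gamma)\epsilon$ in total variation costs at most $O_\gamma(\log^2(2nb))$ times the hardest test at distance $\epsilon$.

\begin{rem}
Theorem~\ref{thm:data} shows that Le Cam's method of two priors is nearly complete for these losses. Let $\PP$ be finite. Suppose that any two priors with supports more than $\epsilon$ apart give mixtures, for $n$ observations, at total variation distance at least $1/10$. The Hahn--Banach theorem in $L^1$ then provides, for each pair with $\dist(A,B)>\epsilon$, a $[0,1]$-valued statistic whose means on $A$ exceed those on $B$ by at least $1/10$. Hence $\ntest(\epsilon)=O(n)$. So either two such priors show that accuracy $\epsilon/2$ is impossible with $n$ observations, or accuracy $(J_p/2+\gamma)\epsilon$ is possible with $O(n\log^{\alpha_p}(2+H))$ observations.
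\end{rem}

\subsection{Space of stable algorithms}\label{sec:alg}

The next theorem answers the question of the introduction.

\begin{theorem}\label{thm:threshold}
Let $1\le p<\infty$ and $\kappa>1$. There are positive constants $\tau,c,C$, depending only on $p$ and $\kappa$, such that the following statements hold, with $H=H_{\tau\epsilon}(\PP)$.
\begin{itemize}
\item[(a)] If $\kappa>J_p$, then for every $\PP$ and $\epsilon>0$,
\begin{equation}\label{eq:above}
\nall(\kappa\epsilon)\le C\log^{\alpha_p}(2+H)\,\none(\epsilon).
\end{equation}
\item[(b)] For every $\PP$ and $\epsilon>0$, we have $\nall(\kappa\epsilon)\le C(1+H)\,\none(\epsilon)$.
\item[(c)] If $\kappa<J_p$, there is $\epsilon>0$ such that for every large $D$ there is a class $\PP$ of $2^D$ distributions, with densities $0\le f_\mu\le2$, for which
$$
\none(\epsilon)\le C,\qquad \nall(\kappa\epsilon)\ge cD\ge cH.
$$
\end{itemize}
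\end{theorem}

Part (b) is the classical union bound, included for comparison. As an example of (a), let $\PP$ be any family of densities in the class $\mathcal A_\rho$ of analytic functions on $[-1,1]^q$ studied in \cite{DMM}, with the $L^2$ distance. By \cite[Theorem~3.2]{DMM}, $H=O((\log(1/\epsilon))^{q+1})$. For any $\kappa>\sqrt2$, the factor in \eqref{eq:above} is therefore $O((\log\log(1/\epsilon))^2)$.

\begin{rem}
We do not know the optimal power of the logarithm in \eqref{eq:above}, or whether the factor has to be unbounded. The case $\kappa=J_p$ is also left open.
\end{rem}

\section{Computational issues}\label{sec:comp}

We now describe the procedure of Theorem~\ref{thm:abstract}. It is finite and uses the data only through the given tests. We make no claim of computational efficiency, and the constants are very large. Put
\begin{equation}\label{eq:const}
\begin{gathered}
\eta=\frac{\gamma}{22},\qquad \Lambda=3+2\log\frac3\eta,\qquad s=\lceil\log_2(1+5\Lambda)\rceil,\qquad \ell=\Big\lceil\frac{4s}{\delta\eta^2}\Big\rceil,\\
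k=\Big\lceil800\Big(2^\ell\Lambda L+\log\frac8\delta\Big)\Big\rceil,\qquad T=\Big\lceil\frac{4L}{\delta\eta^2}\Big\rceil,
\end{gathered}
\end{equation}
where $L$ is the least positive integer such that
\begin{equation}\label{eq:L}
2^L\ge H+2,\qquad e^L\ge\max\{k,\ 2T,\ 100L^2,\ 4L+2m\}.
\end{equation}
Thus $L$, $k$ and $T$ are at most $C(\gamma,\delta,m)\log(2+H)$. Also $\Lambda\ge3$ and $s\ge2$.

\subsection{Generating labels from a dictionary}\label{sec:labels}

A \emph{dictionary} is a finite list of vectors $u$ with costs $\lambda(u)\ge1$, such that $\sum_ue^{-\lambda(u)}\le1$ and the list is invariant, with its costs, under $\Gamma$. For an integer $b\ge0$, let $\VV_b$ be the family of spans of sublists of total cost at most $2^b$. Members of $\VV_b$ have dimension at most $2^b$, the family is invariant under $\Gamma$, and the sum of two of its members belongs to $\VV_{b+1}$. Moreover,
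$$
|\VV_b|\le e^{2^b}\prod_u\big(1+e^{-\lambda(u)}\big)\le e^{2^b+1}.
$$
With $P_V$ denoting orthogonal projection, define
$$
E_b(\xi)=\max_{V\in\VV_b}\|P_V\xi\|^2,\qquad \xi\in\XX.
$$
These numbers lie in $[0,1]$, and do not decrease when $b$ or the dictionary grows. The initial dictionary consists of $\xi$ and $\Gamma\xi$ for $\xi\in\XX$, each with cost $H+2$. It satisfies $\sum e^{-\lambda(u)}<1/2$. Vectors will only be added, so that we always have $E_b(\xi)=\|\xi\|^2$ for $b\ge L$.

Given a dictionary and an \emph{offset} $a\in\{0,\dots,\ell-1\}$, let
$$
b_i=\lceil\log_2L\rceil+a+i\ell,\qquad N_i=2^{b_i},\qquad 0\le i\le L.
$$
Then $L\le N_0\le2^\ell L$. For each $\xi\in\XX$, fix $V_i(\xi)\in\VV_{b_i}$ attaining $E_{b_i}(\xi)$, and write
$$
z_i(\xi)=P_{V_i(\xi)}\xi,\qquad r_i(\xi)=\xi-z_i(\xi),\qquad e_i(\xi)=E_{b_i+s}(\xi)-E_{b_i}(\xi).
$$
Note that $r_L(\xi)=0$. We call $\xi$ \textbf{quiet} if $\sum_{i=0}^Le_i(\xi)\le\eta^2$.

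For each $W\in\VV_{b_i+1}$, choose inside the unit ball of $W$ an $\eta$-net of that ball with at most $(3/\eta)^{2N_i}$ points. Let $U_i$ be the union of these nets, so that
\begin{equation}\label{eq:U}
\log|U_i|\le\Lambda N_i,\qquad 0\le i\le L.
\end{equation}
We attach \textbf{labels} $u_i(\xi)\in U_i$ to each $\xi$. The label $u_0(\xi)$ is within $\eta$ of $z_0(\xi)$. For $i\ge1$, put
$$
w_i(\xi)=z_i(\xi)-z_{i-1}(\xi),\qquad W_i(\xi)=V_i(\xi)+V_{i-1}(\xi)\in\VV_{b_i+1},
$$
and choose $u_i(\xi)$ in the net of $\Gamma W_i(\xi)$, within $\eta$ of $\Gamma w_i(\xi)/\|w_i(\xi)\|$. This quotient is read as $0$ if $w_i(\xi)=0$.

\subsection{Generating tests from codebooks}\label{sec:tests}

Let $M_i=\lceil e^{4\Lambda N_{i-1}}\rceil$ for $1\le i\le L$. A \emph{codebook} is a tuple $Y=(Y_1,\dots,Y_L)$ with $Y_i\in U_i^{M_i}$. We write $u\in Y_i$ if $u$ is an entry of $Y_i$, and set
$$
\sigma_Y(\xi)=\sum_{i=1}^L\max_{u\in Y_i}\ip{u}{r_{i-1}(\xi)}^2 .
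$$
Two labels $c,c'\in U_0$, possibly equal, are \textbf{remote} if $\ip{\Gamma c}{c'}<\theta-17\eta$. For each ordered remote pair $(c,c')$ and each codebook $Y$, consider
\begin{equation}\label{eq:AB}
\begin{split}
A&=\{\nu\in\PP:\ x(\nu)\text{ is quiet},\ u_0(x(\nu))=c,\ u_i(x(\nu))\in Y_i\text{ for }1\le i\le L\},\\
B&=\{\nu\in\PP:\ x(\nu)\text{ is quiet},\ u_0(x(\nu))=c',\ \sigma_Y(x(\nu))\le4\eta^2\}.
\end{split}
\end{equation}
Lemma~\ref{lem:split} below shows that this pair satisfies \eqref{eq:hyp}. We can therefore fix a $[0,1]$-valued test $\phi_{c,c',Y}$ on a block of $n_1=O(n)$ observations, with expectation at least $19/20$ on $A$ and at most $1/20$ on $B$.

\subsection{The procedure}\label{sec:procedure}

The procedure runs for $T$ \emph{epochs}, each consisting of the following steps.

\smallskip
\noindent\textbf{Step 1.} Choose the offset uniformly at random, and form the labels and tests from the current dictionary. For $1\le i\le L$, give each point of $U_i$ the weight $1/|U_i|$.

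\smallskip
\noindent\textbf{Step 2.} Perform $k$ \emph{rounds}. At the start of a round, let $Q_i$ be the probability measure on $U_i$ proportional to the current weights. The \emph{random codebook} of the round has independent entries, those of $Y_i$ having law $Q_i$. Take a fresh block $X$ of $n_1$ observations. For remote $(c,c')$, $0\le i\le L$, and $v_1\in U_1,\dots,v_i\in U_i$, compute
$$
\Phi_i(c,c';v_1,\dots,v_i)=\mathbb E_Y\,\phi_{c,c',Y}(X).
$$
Here $X$ is fixed, and $Y$ is obtained from the random codebook by overwriting, for each $h\le i$, an independently and uniformly chosen entry of $Y_h$ with $v_h$. For $1\le i\le L$, \emph{mark} the point $v\in U_i$ if
\begin{equation}\label{eq:mark}
\Phi_i(c,c';v_1,\dots,v_{i-1},v)-\Phi_{i-1}(c,c';v_1,\dots,v_{i-1})\ge\frac1{20L}
\end{equation}
for some remote $(c,c')$ and some $v_1,\dots,v_{i-1}$. At the end of the round, multiply the weight of each marked point of $U_i$ by $e^{N_{i-1}}$ and erase the marks.

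\smallskip
\noindent\textbf{Step 3.} Let $\bar\Phi(c,c')$ be the average of $\Phi_0(c,c')$ over the $k$ rounds. Let $S$ be the set of quiet $\xi\in\XX$ such that $\bar\Phi(u_0(\xi),c')>1/2$ for every $c'$ remote from $u_0(\xi)$.

\smallskip
\noindent\textbf{Step 4.} Choose one of the $k$ rounds uniformly, and draw $Y^*$ from the law of its random codebook. Add each entry of $Y_i^*$ to the dictionary with cost $5\Lambda N_{i-1}$, and each $y\in\mathcal R(S)$ with cost $5\Lambda N_0$. Add their images under $\Gamma$ with the same costs.

\smallskip
The output is the set $S$ of a uniformly chosen epoch. The number of observations used is $Tkn_1$, as required in Theorem~\ref{thm:abstract}. Step 4 increases $\sum e^{-\lambda(u)}$ by at most $(4L+2m)e^{-\Lambda L}\le e^{-L}$. By \eqref{eq:L}, the list remains a dictionary throughout.

\section{Proofs}\label{sec:proofs}

Section~\ref{pf:lemmas} contains two lemmas about a single epoch. Theorems~\ref{thm:abstract}, \ref{thm:data} and \ref{thm:threshold} are proved in Sections~\ref{pf:abstract}, \ref{pf:data} and \ref{pf:threshold}, respectively.

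\subsection{Inner products and marked labels}\label{pf:lemmas}

If $V,W$ are finite dimensional subspaces and $r=\xi-P_V\xi$, then
\begin{equation}\label{eq:pyth}
\|P_{V+W}\xi\|^2=\|P_V\xi\|^2+\|P_{V+W}r\|^2\ge\|P_V\xi\|^2+\|P_Wr\|^2.
\end{equation}
Consequently, for $0\le h\le i\le L$,
\begin{equation}\label{eq:resid}
\|P_Wr_h(\xi)\|^2\le E_{b_i+2}(\xi)-E_{b_h}(\xi),\qquad W\in\VV_{b_i+1}.
\end{equation}
When $h=i$, the right side is at most $e_i(\xi)$.

\begin{lemma}\label{lem:split}
If $\xi,\xi'\in\XX$ are quiet, then
\begin{align}
\big|\ip{\Gamma\xi}{z_0(\xi')}-\ip{\Gamma u_0(\xi)}{u_0(\xi')}\big|&\le3\eta,\label{eq:low}\\
\big|\ip{\Gamma\xi}{r_0(\xi')}\big|&\le8\eta+3\Big(\sum_{i=1}^L\ip{u_i(\xi)}{r_{i-1}(\xi')}^2\Big)^{1/2}.\label{eq:high}
\end{align}
In particular, the sets in \eqref{eq:AB} satisfy \eqref{eq:hyp}.
\end{lemma}

\begin{proof}
We omit the argument $\xi$ and use primes for quantities attached to $\xi'$. Since $\Gamma z_0'\in\Gamma V_0'$, \eqref{eq:resid} gives $|\ip{\Gamma r_0}{z_0'}|\le\sqrt{e_0}\le\eta$. Also $\ip{\Gamma z_0}{z_0'}$ differs from $\ip{\Gamma u_0}{u_0'}$ by at most $2\eta$. This proves \eqref{eq:low}.

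For $i\ge1$, let $G_i=E_{b_i+2}-E_{b_{i-1}}$. Then $\sum_iG_i\le1+\eta^2\le2$. Since $w_i=P_{W_i}(r_{i-1}-r_i)$, \eqref{eq:resid} gives $\|w_i\|\le2\sqrt{G_i}$, so $\sum_i\|w_i\|^2\le8$. The same bounds hold for $\xi'$. As $r_L=0$, telescoping yields
\begin{equation}\label{eq:telescope}
\ip{\Gamma\xi}{r_0'}=\ip{\Gamma z_0}{r_0'}+\sum_{i=1}^L\ip{r_i}{\Gamma w_i'}+\sum_{i=1}^L\ip{\Gamma w_i}{r_{i-1}'}.
\end{equation}
By \eqref{eq:resid}, the first term on the right has absolute value at most $\sqrt{e_0'}\le\eta$, and the second at most $\sum_i\sqrt{e_i}\,\|w_i'\|\le3\eta$. The vector $\Gamma w_i-\|w_i\|u_i$ lies in $\Gamma W_i\in\VV_{b_i+1}$ and has norm at most $\eta\|w_i\|$. So the third term has absolute value at most
$$
\sum_{i=1}^L\|w_i\|\Big(|\ip{u_i}{r_{i-1}'}|+\eta\sqrt{G_i'}\Big)\le3\Big(\sum_{i=1}^L\ip{u_i}{r_{i-1}'}^2\Big)^{1/2}+4\eta .
$$
This proves \eqref{eq:high}. Finally, if $\xi\in x(A)$ and $\xi'\in x(B)$, the sum in \eqref{eq:high} is at most $\sigma_Y(\xi')\le4\eta^2$. Therefore $\ip{\Gamma\xi}{\xi'}\le\ip{\Gamma c}{c'}+17\eta<\theta$.
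\end{proof}

\begin{lemma}\label{lem:marks}
Whatever the observations are, for each $\xi\in\XX$ there are at most $k/20$ rounds of an epoch in which one of $u_1(\xi),\dots,u_L(\xi)$ is marked.
\end{lemma}

\begin{proof}
Fix a round, its block $X$, an index $i\ge1$, and $c,c',v_1,\dots,v_{i-1}$. Let $\psi(Y_i)\in[0,1]$ be the average of $\phi_{c,c',Y}(X)$ over the components $Y_h$, $h\ne i$, distributed as in the definition of $\Phi_{i-1}$. Let the entries $Y_{i,t}$ be independent with law $Q_i$, and put
$$
\psi_t(v)=\mathbb E[\psi\mid Y_{i,t}=v]-\mathbb E\psi,\qquad 1\le t\le M_i.
$$
The variables $\psi_t(Y_{i,t})$ are the projections of $\psi-\mathbb E\psi$ onto mutually orthogonal subspaces. By Bessel's inequality, $\sum_t\int\psi_t^2\,dQ_i\le1/4$. The left side of \eqref{eq:mark} equals $M_i^{-1}\sum_t\psi_t(v)$, so by convexity its mean square under $Q_i$ is at most $1/(4M_i)$. Hence \eqref{eq:mark} holds on a set of $Q_i$-measure at most $100L^2/M_i$.

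By \eqref{eq:U}, the number of choices of $c,c',v_1,\dots,v_{i-1}$ is at most $e^{3\Lambda N_{i-1}}$. Thus the marked points of $U_i$ have $Q_i$-measure at most
$$
100L^2e^{-\Lambda N_{i-1}}\le e^{-2N_{i-1}}.
$$
The total weight of $U_i$ is therefore multiplied in each round by at most $1+e^{-N_{i-1}}\le1+1/k$, and never exceeds $e$. Each point starts with weight at least $e^{-\Lambda N_i}$, so it is marked at most $(\Lambda N_i+1)/N_{i-1}\le2^\ell\Lambda+1$ times. It remains to note that $L(2^\ell\Lambda+1)\le k/20$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:abstract}}\label{pf:abstract}

\begin{proof}
Fix the true measure $\mu$ and write $x=x(\mu)$. We first identify conditions under which an epoch succeeds, and then show that they fail in few epochs.

Condition on the history before an epoch. We have $\sum_{b\ge0}(E_{b+s}(x)-E_b(x))\le s$, so the mean of $\sum_ie_i(x)$ over the offset is at most $s/\ell$. By Markov's inequality,
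\begin{equation}\label{eq:quiet}
\Prob(x\text{ is not quiet})\le s/(\ell\eta^2)\le\delta/4.
\end{equation}

Now fix an offset for which $x$ is quiet, and let $c=u_0(x)$. Let $\pi_j$ be the probability that the random codebook of round $j$ satisfies $\sigma_Y(x)>4\eta^2$. It is determined before the block of that round is drawn. Put $\bar\pi=k^{-1}\sum_j\pi_j$.

Let $c'$ be remote from $c$. If each $u_i(x)$ has been written into $Y_i$, then $\mu$ belongs to the set $A$ of the test $\phi_{c,c',Y}$. If $\sigma_Y(x)\le4\eta^2$, then $\mu$ belongs to the set $B$ of the test $\phi_{c',c,Y}$. Thus, conditionally on the preceding rounds, in round $j$ we have
$$
\mathbb E\,\Phi_L(c,c';u_1(x),\dots,u_L(x))\ge\frac{19}{20},\qquad \mathbb E\,\Phi_0(c',c)\le\frac1{20}+\pi_j.
$$
Apply Azuma's inequality with deviation $k/20$. Outside an event of probability at most $2|U_0|e^{-k/800}\le\delta/4$, we obtain for all $c'$ remote from $c$,
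\begin{equation}\label{eq:azuma}
\frac1k\sum_{\text{rounds}}\Phi_L(c,c';u_1(x),\dots,u_L(x))\ge\frac9{10},\qquad \bar\Phi(c',c)\le\frac1{10}+\bar\pi.
\end{equation}

We claim that the set $S$ of the epoch satisfies \eqref{eq:concl} if $x$ is quiet, \eqref{eq:azuma} holds, and
\begin{equation}\label{eq:stable}
\bar\pi\le\frac14,\qquad |\ip{\Gamma y}{r_0(x)}|\le2\eta\quad\text{for all }y\in\mathcal R(S).
\end{equation}
In a round where no $u_i(x)$ is marked, summing the reverse of \eqref{eq:mark} over $i$ gives
$$
\Phi_0(c,c')\ge\Phi_L(c,c';u_1(x),\dots,u_L(x))-1/20.
$$
By Lemma~\ref{lem:marks} and \eqref{eq:azuma}, $\bar\Phi(c,c')\ge9/10-1/20-1/20>1/2$. Hence $x\in S$. If $\xi\in S$, then $u_0(\xi)$ is not remote from $c$, since otherwise we would have $1/2<\bar\Phi(u_0(\xi),c)\le1/10+1/4$. So \eqref{eq:low} gives $\ip{\Gamma\xi}{z_0(x)}\ge\theta-20\eta$. This inequality extends to $\conv S$. For $y\in\mathcal R(S)$, \eqref{eq:stable} now gives $\ip{\Gamma y}{x}\ge\theta-22\eta=\theta-\gamma$. The claim is proved.

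To control \eqref{eq:stable}, consider
$$
\Psi=\sum_{b\ge0}\big(\|x\|^2-E_b(x)\big)\in[0,L].
$$
None of its terms increases when the dictionary grows. Suppose that Step 4 adds a vector $u$, $\|u\|\le1$, with cost $5\Lambda N_h$. Since $1+5\Lambda\le2^s$, the space $V_h(x)+\RR u$ belongs to the new family $\VV_{b_h+s}$. By \eqref{eq:pyth}, $E_{b_h+s}(x)$ increases by at least $\ip{u}{r_h(x)}^2-e_h(x)$. The indices $b_h+s$ are distinct. So, if $x$ is quiet, $\Psi$ decreases by at least
$$
\max\Big\{\sigma_{Y^*}(x),\ \max_{y\in\mathcal R(S)}\ip{\Gamma y}{r_0(x)}^2\Big\}-\eta^2 .
$$
Let $\mathcal D_t$ be the event that $\Psi$ decreases by at least $3\eta^2$ in epoch $t$. Given Steps 1--3, the probability that $\sigma_{Y^*}(x)>4\eta^2$ is $\bar\pi$. Therefore, in epoch $t$,
$$
\Prob(x\text{ is quiet and }\bar\pi>1/4)\le4\Prob(\mathcal D_t).
$$
If $x$ is quiet and the second condition in \eqref{eq:stable} fails, then $\mathcal D_t$ occurs. Together with \eqref{eq:quiet} and \eqref{eq:azuma}, this shows that epoch $t$ fails with probability at most $\delta/2+5\Prob(\mathcal D_t)$. At most $L/(3\eta^2)$ of the events $\mathcal D_t$ can occur. Hence a uniformly chosen epoch fails with probability at most
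$$
\frac\delta2+\frac{5L}{3\eta^2T}\le\delta.\qedhere
$$
\end{proof}

\subsection{Proof of Theorem \ref{thm:data}}\label{pf:data}

Choose $0<\tau\le\gamma/4$ so small that
\begin{equation}\label{eq:tau}
2\tau+\frac{J_p}2\big((1+4\tau)^p+4\tau\big)^{1/p}\le\frac{J_p}2+\gamma.
\end{equation}
We regard a net $\NN$ as a set of functions in $L^p$, and write $g_\mu$ for a point of $\NN$ nearest to $f_\mu$. Given an admissible kernel $K(g,g')=\ip{\Gamma x(g)}{x(g')}$ on $\NN$, we apply Theorem~\ref{thm:abstract} to the map $\mu\mapsto x(g_\mu)$. Since $\NN$ is finite, strict lower bounds on distances between net points remain strict on taking an infimum.

\begin{proof}[Proof of part {\rm(a)}]
Let $\NN$ be a minimal $\tau\epsilon$-net. Take $K(g,g')=\exp(-\|g-g'\|_p^p/\epsilon^p)$ and $\theta=\exp(-(1+\gamma/2)^p)$. Then \eqref{eq:hyp} implies $\dist(A,B)>\epsilon$. Apply Theorem~\ref{thm:abstract} with $\theta-\exp(-(1+3\gamma/4)^p)$ in place of $\gamma$, and with a rule that picks one point of each nonempty $S$. With probability at least $1-\delta$ we obtain a net point within $(1+3\gamma/4)\epsilon$ of $g_\mu$, hence within $(1+\gamma)\epsilon$ of $f_\mu$.
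\end{proof}

Part (b) is first proved for a class of bounded diameter.

\begin{lemma}\label{lem:local}
Let $\Delta\ge\epsilon$, and let $\PP'$ be the set of $\mu\in\PP$ for which $f_\mu$ lies in a given ball of radius $12\Delta$. From $C(p,\gamma,\delta)\,n\log^2(2+H)$ observations one can compute $\hat f$ such that, under every $\mu\in\PP'$, $\|\hat f-f_\mu\|_p\le(J_p/2+\gamma)\Delta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We may assume that $\PP'\ne\emptyset$, that $\Delta=1$, and that the ball is centered at $0$. Let $\NN$ be a $2\tau$-net in $\PP'$ with at most $e^H$ points. Lemma~\ref{lem:kernel} gives an admissible kernel with $|C_0K(g,g')+\|g-g'\|_p^p|\le\tau$ on $\NN\times\NN$. For $\theta=-((1+4\tau)^p+\tau)/C_0$, condition \eqref{eq:hyp} implies $\dist(A,B)>1\ge\epsilon$. Put
$$
\beta=(1+4\tau)^p+3\tau,\qquad m=\lceil24^p/\tau\rceil.
$$

We define a rule of size $m$. For a probability measure $\pi$ on $\NN$, let
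$$
v(\pi)=\min_{f\in\conv\NN}\int\|g-f\|_p^p\,d\pi(g).
$$
This is a concave function of $\pi$. Given $S\subset x(\NN)$, let $S_1=\{g\in\NN:x(g)\in S\}$. For $j=1,\dots,m$, as long as $S_j\ne\emptyset$, choose $\pi_j$ maximizing $v$ among the probability measures on $S_j$, and put
$$
S_{j+1}=\Big\{g'\in S_j:\ \int\|g-g'\|_p^p\,d\pi_j(g)\le\beta\Big\}.
$$
Let $\mathcal R(S)$ consist of the vectors $\int x(g)\,d\pi_j(g)$.

Apply Theorem~\ref{thm:abstract} to $\PP'$, with $\tau/C_0$ in place of $\gamma$. If \eqref{eq:concl} holds, then $g_\mu\in S_1$, and each $\pi_j$ that has been defined satisfies
$$
\int\|g-g_\mu\|_p^p\,d\pi_j(g)\le-C_0\theta+2\tau=\beta.
$$
By induction, all $m$ steps take place and $g_\mu\in S_m$.

Let $\pi=m^{-1}\sum_j\pi_j$. For $i<j$ the measure $\pi_j$ is supported in $S_{i+1}$, so the integral of $\|g-g'\|_p^p$ against $\pi_i\times\pi_j$ is at most $\beta$. For $i=j$ it is at most $24^p$. The numbers $v(\pi_j)$ are nonincreasing. By concavity and Lemma~\ref{lem:variance},
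$$
v(\pi_m)\le v(\pi)\le\Big(\frac{J_p}2\Big)^p\iint\|g-g'\|_p^p\,d\pi(g)\,d\pi(g')\le\Big(\frac{J_p}2\Big)^p(\beta+\tau).
$$
By the minimax theorem, $v(\pi_m)=\min_{f\in\conv\NN}\max_{g\in S_m}\|g-f\|_p^p$. We return a minimizer $\hat f$, or an arbitrary net point if the construction stops early. The required bound follows from $g_\mu\in S_m$ and \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of part {\rm(b)}]
Each stage below uses fresh observations. By Lemma~\ref{lem:local}, applied with $\delta/3$, it is enough to find a ball of radius $12\epsilon$ that contains $f_\mu$ with probability at least $1-2\delta/3$. For $p\le2$, part (a) does this.

Let $p>2$, and let $\NN$ be a minimal $\tau\epsilon$-net. For $g\in\NN$, let $q_g$ be the probability measure on $\NN$ with $q_g(z)$ proportional to $e^{-\|g-z\|_p/\epsilon}$. Its normalizing constant is at least $1$. The kernel $K(g,g')=\sum_z\sqrt{q_g(z)q_{g'}(z)}$ is admissible. The triangle inequality gives $q_{g'}\ge e^{-2\|g-g'\|_p/\epsilon}q_g$, and
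$$
e^{-\|g-g'\|_p/\epsilon}\le K(g,g')\le e^{H-\|g-g'\|_p/(2\epsilon)}.
$$
For $\theta=e^{-3}$, condition \eqref{eq:hyp} implies $\dist(A,B)>\epsilon$. Theorem~\ref{thm:abstract} therefore finds, with probability at least $1-\delta/3$, a point $g$ with $K(g,g_\mu)\ge e^{-4}$. Then $\|g-f_\mu\|_p\le(2H+9)\epsilon$.

Suppose that $f_\mu$ lies in a known ball of radius $R>12\epsilon$. Lemma~\ref{lem:local} with $\Delta=R/12$ and $\delta=1/3$ gives an estimate within $R/6$ of $f_\mu$ with probability at least $2/3$. Repeat this $r$ times. With probability at least $1-e^{-r/18}$, more than half of the estimates are within $R/6$ of $f_\mu$. In that case some estimate is within $R/3$ of more than half of them, and any such estimate is within $R/2$ of $f_\mu$. The radius has been halved. After $O(\log(2+H))$ halvings it is at most $12\epsilon$. Taking $r=O_\delta(\log(2+H))$ makes the total probability of failure in these stages at most $\delta/3$. In all, $O(n\log^4(2+H))$ observations are used.
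\end{proof}

\begin{proof}[Proof of part {\rm(c)}]
We use a sample compression argument, in the manner of \cite{FW}. Let $C_1$ be the constant in (a) for $\delta=1/10$. For an integer $N$, put $D=|\Omega|^N$ and $M=10^4D^2$. We can choose
$$
N\le Cn\log^2(2+n\log|\Omega|)\qquad\text{such that}\qquad N\ge C_1n\log^2(2+\log M).
$$
Let $\pi$ be any prior on $\PP$, and draw $\mu_1,\dots,\mu_M$ independently from $\pi$. For a map $\chi:\Omega^N\to\{1,\dots,M\}$, put
$$
R_\chi(\mu)=\mu^N\{\omega:\ d(\mu_{\chi(\omega)},\mu)>(1+\gamma)\epsilon\}.
$$
Apply (a) to the class $\{\mu_1,\dots,\mu_M\}$ and fix the internal randomness of the procedure. This shows that some $\chi$ satisfies $\sum_iR_\chi(\mu_i)\le M/10$.

For a fixed $\chi$, at least $M/2$ indices lie outside its range. Condition on the $\mu_i$ with $i$ in the range. By Hoeffding's inequality, except with probability $e^{-M/100}$, the integral $\int R_\chi\,d\pi$ exceeds the average of $R_\chi(\mu_i)$ over the remaining indices by at most $1/10$. There are $M^D$ maps, and $D\log M<D\sqrt M=M/100$. So for some draw this holds for every $\chi$. We obtain an estimator whose probability of failure under $\pi$ is at most $2/10+1/10<1/3$. Since $\pi$ was arbitrary, the minimax theorem for finite games gives one randomized estimator with this bound under every $\mu\in\PP$.
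\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}\label{pf:threshold}

\begin{proof}[Proof of parts {\rm(a)} and {\rm(b)}]
Let $\kappa>J_p$. By \eqref{eq:trivial} and Theorem~\ref{thm:data}(b) at scale $2\epsilon$, the number of observations on the right of \eqref{eq:above} suffices to find $\hat f$ with $\|\hat f-f_\mu\|_p\le\kappa\epsilon$, with probability at least $2/3$. Put
$$
\hat F=\inf_{\nu\in\PP}\big(F(\nu)+\|\hat f-f_\nu\|_p\big),\qquad F\in\mathfrak X.
$$
Then $|\hat F-F(\mu)|\le\|\hat f-f_\mu\|_p$ for every $F$. This proves (a).

For (b), let $\tau\le(\kappa-1)/2$, and partition $\PP$ into at most $e^H$ cells of diameter at most $2\tau\epsilon$. On a common sample of size $C(1+H)\ntest(2\epsilon)$, test each pair of cells more than $2\epsilon$ apart, with error at most $e^{-H}/3$. The union of the cells that lose no test has diameter at most $2\epsilon+4\tau\epsilon\le2\kappa\epsilon$. It contains $\mu$ with probability at least $2/3$. Take for $\hat F$ the mean of the supremum and the infimum of $F$ on this union.
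\end{proof}

\begin{proof}[Proof of part {\rm(c)}]
Let $t\ge1$ be an integer to be chosen. Let $\Omega$ consist of the pairs $(\mathbf i,\mathbf s)\in\{1,\dots,D\}^t\times\{-1,1\}^t$, with the uniform probability measure. For $\mathbf a\in\{-1,1\}^D$, write $\mathbf a_{\mathbf i}=(a_{i_1},\dots,a_{i_t})$, and define the density
$$
f_{\mathbf a}(\mathbf i,\mathbf s)=1+\mathbf 1\{\mathbf s=\mathbf a_{\mathbf i}\}-\mathbf 1\{\mathbf s=-\mathbf a_{\mathbf i}\}.
$$
We identify $\PP$ with $\{-1,1\}^D$. If $\mathbf a$ and $\mathbf b$ differ in $hD$ coordinates, then $\mathbf a_{\mathbf i}=\mathbf b_{\mathbf i}$ with probability $(1-h)^t$, and $\mathbf a_{\mathbf i}=-\mathbf b_{\mathbf i}$ with probability $h^t$. Hence $d(\mathbf a,\mathbf b)=\varphi(h)$, where
$$
\varphi(h)^p=2^{1-t}\big(2-2(1-h)^t+(2^p-2)h^t\big).
$$
The function $\varphi$ is continuous and strictly increasing. The ratio $\varphi(1)/\varphi(1/2)$ equals $2^{1/p}$ for $t=1$, and tends to $2^{1-1/p}$ as $t\to\infty$. Since $\kappa<J_p$, we can fix $t$ and $\beta\in(0,1/6)$, independent of $D$, such that
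$$
\kappa\varphi(1/2+2\beta)<\varphi(1-\beta).
$$
Put $2\epsilon=\varphi(1/2+2\beta)$ and $\Delta=\varphi(1/2+\beta)<2\epsilon$.

We first bound $\none(\epsilon)$. Let $A,B$ be nonempty with $\dist(A,B)\ge\Delta$. Then $\mathbf a\cdot\mathbf b\le-2\beta D$ on $A\times B$. Let $\mathbf v$ be the point of least Euclidean norm in $\conv B\subset[-1,1]^D$. It satisfies $\mathbf b\cdot\mathbf v\ge0$ on $B$ and $\mathbf a\cdot\mathbf v\le-2\beta D$ on $A$. The statistic $2^{t-1}s_1v_{i_1}$ is bounded by $2^{t-1}$, and has mean $\mathbf a\cdot\mathbf v/D$ under $f_{\mathbf a}$ for every $\mathbf a$. So $(A,B)$ can be tested, with any fixed error, from a number of observations independent of $D$.

Given $F\in\mathfrak X$, take a grid of mesh $2\epsilon-\Delta$ spanning its range, which has length at most $\varphi(1)$. For each grid point $u$, test $\{F\le u\}$ against $\{F\ge u+\Delta\}$ and discard the rejected set. A bounded number of observations ensures that the true point survives with probability at least $2/3$. The values of $F$ at two surviving points differ by less than $2\epsilon$. Thus $\none(\epsilon)\le C$.

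We now bound $\nall(\kappa\epsilon)$. For a given table $(\hat F)$, let $Z$ be the set of points at which all its entries are accurate within $\kappa\epsilon$. Taking $F=d(\cdot,\mathbf a)$ with $\mathbf a\in Z$, we see that $Z$ has diameter at most $2\kappa\epsilon<\varphi(1-\beta)$. If $Z\ne\emptyset$, the Hamming distance to $Z$ therefore vanishes on $Z$ and exceeds $\beta D$ on $-Z$. On one of these two sets it differs from its mean by at least $\beta D/2$. The bounded differences inequality gives $|Z|\le2^De^{-\beta^2D/2}$.

The joint density of $N$ observations is at most $2^N$. Hence the probability of success of any procedure, averaged over $\mathbf a$, is at most $2^Ne^{-\beta^2D/2}$. For this to reach $2/3$ we need $N\ge cD$ when $D$ is large. Finally, $H\le D\log2\le D$.
\end{proof}

\section{Conclusions}

Predicting the performance of all stable algorithms from one encoding of the data set is almost as economical as treating the hardest algorithm alone, provided that one accepts a loss of accuracy by a factor greater than the Jung constant. The entropy of the class of distributions then enters only through its logarithm, and the entropy of the class of algorithms does not enter. For any factor between $1$ and the Jung constant, the full entropy of the distributions is needed in the worst case. It remains open whether the logarithms can be removed, and for which classes the reduction can be made efficient.

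\appendix
\section{Two facts about $L^p$ spaces}

\subsection{Approximation of the distance by kernels}

\begin{lemma}\label{lem:kernel}
Let $1\le p<\infty$ and $\tau>0$. There are a constant $C_0=C_0(p,\tau)\ge1$ and an admissible kernel $K$ on the ball $\{\|g\|_p\le12\}$ such that $\big|C_0K(g,g')+\|g-g'\|_p^p\big|\le\tau$ on this ball.
\end{lemma}

\begin{proof}
By scaling, it suffices to treat the unit ball. For nonzero real numbers $a,b$ and $u=\log|a/b|$, we have $|a|^p+|b|^p=2|ab|^{p/2}\cosh(pu/2)$. The quotient $|a-b|^p/|ab|^{p/2}$ is $|2\sinh(u/2)|^p$ if $ab>0$, and $(2\cosh(u/2))^p$ if $ab<0$. Hence
$$
|a|^p+|b|^p-|a-b|^p=|ab|^{p/2}\big(h_0(u)+\operatorname{sgn}(ab)h_1(u)\big),
$$
where $h_0,h_1$ are even, continuous, and $o(\cosh(pu/2))$ as $|u|\to\infty$. Choose even $\tilde h_j\in C_c^\infty(\RR)$ with $|h_j(u)-\tilde h_j(u)|\le(\tau/2)\cosh(pu/2)$. Replacing $h_j$ by $\tilde h_j$ changes the right side by at most $(\tau/2)(|a|^p+|b|^p)$.

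By Fourier inversion, $\tilde h_j(u)=\int_\RR\cos(tu)\rho_j(t)\,dt$ with real $\rho_j\in L^1(\RR)$. So $-\|g-g'\|_p^p$ is within $\tau$ of
\begin{equation}\label{eq:approx}
\sum_{j=0}^1\int_\RR K_{j,t}(g,g')\rho_j(t)\,dt-\|g\|_p^p-\|g'\|_p^p,
\end{equation}
where
$$
K_{j,t}(g,g')=\int_{\{gg'\ne0\}}|gg'|^{p/2}\operatorname{sgn}(gg')^j\cos\big(t\log|g|-t\log|g'|\big).
$$
By the addition formula for the cosine, each $K_{j,t}$ is positive definite, and its diagonal is at most $1$. Split $\rho_j$ into its positive and negative parts. Treat the last two terms of \eqref{eq:approx} by the identity $2(a+b)=(1+a)(1+b)-(1-a)(1-b)$. This represents \eqref{eq:approx} as a difference of two positive definite kernels whose diagonals are bounded in terms of $p$ and $\tau$.
\end{proof}

\subsection{A variance inequality}

The following inequality is known; see Williams and Wells \cite{WW}. We recall the interpolation proof.

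\begin{lemma}\label{lem:variance}
If $\pi$ is a finitely supported probability measure on $L^p$ with mean $\bar g$, then
$$
\int\|g-\bar g\|_p^p\,d\pi(g)\le\Big(\frac{J_p}2\Big)^p\iint\|g-g'\|_p^p\,d\pi(g)\,d\pi(g').
$$
\end{lemma}

\begin{proof}
For a scalar function $\psi$ of two variables, let $\mathcal T\psi(g)=\frac12\int(\psi(g,g')-\psi(g',g))\,d\pi(g')$. As an operator from $L^r(\pi\times\pi)$ to $L^r(\pi)$, $\mathcal T$ has norm at most $1$ for $r=1$ and $r=\infty$. Let $\psi_1,\psi_2$ be the centered conditional expectations of $\psi$ given the first and the second variable. Then $\mathcal T\psi=(\psi_1-\psi_2)/2$ and $\|\psi_1\|_2^2+\|\psi_2\|_2^2\le\|\psi\|_2^2$. So the norm is at most $2^{-1/2}$ for $r=2$. By the Riesz--Thorin theorem, it is at most $J_p/2$ for $r=p$. Apply this to $\psi(g,g')=g(\omega)-g'(\omega)$, take $p$-th powers, and integrate over $\omega$.
\end{proof}

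\end{document}
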